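# How Much Can Humans Add to an Algorithm?

Claude

*Autonomous unpublished manuscript*

## Abstract

A human's decisions give a lower bound on what their knowledge could add to an algorithm. The case for automation needs an upper bound, and noisy decisions can conceal any amount of knowledge. We show that ordinary data on decisions and outcomes deliver an upper bound when risk increases in both the human's and the algorithm's prediction. The gain from the best combination of the two, integrated over selection rates with observable weights, cannot exceed the margin by which the human beats an imitation of themselves built from the algorithm's score. The result allows any amount of noise and yields a distribution-free ceiling on the gain in AUC. We derive the ceiling at each selection rate, give conditions under which it is attained, and find the exact leading term of the sharp bound when the margin is small. When risk increases only in the human's prediction, we obtain the sharp bound for monotone combination rules.

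## 1 Introduction

Suppose that, among defendants with the same algorithmic risk score, those a judge detains are barely riskier than those the judge releases. One reading is that the judge knows little that the algorithm does not. Another is that the judge knows a great deal, and that erratic standards keep this knowledge out of their decisions. The first reading supports automation. The second supports finding a better way to ask the judge.

Agarwal, Hodson, Rambachan and Shang (2026), henceforth AHRS, formalize this problem by letting each choice compare a latent prediction with a random threshold. They show that choices place a floor under the value of the prediction. In their application, however, the ceiling is perfect prediction for every judge, under every restriction on preferences that fits the judge's choices. Their test can detect private information but cannot rule it out.

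This paper asks whether choices can show that a human has little to add. We find that they can, under one ordinal condition called alignment: holding either prediction fixed, a higher value of the other never signals lower risk. The idea is to use the algorithm as a measuring device. A selection rate that falls with the algorithm's score shows that changes in the human's prediction do reach their choices. Private information that substantially reordered the algorithm's ranking would then reach their choices too.

Our main result makes this exact. Define the human's *clone* as the rule that copies their selection rate at each score but otherwise selects at random. Let $\bar\kappa$ be the margin by which the human beats the clone. Proposition 3.1 shows that $\bar\kappa$ bounds a weighted area between the algorithm's frontier and the frontier of the best human-algorithm combination. Suppose that the selection rate falls with slope at least $\beta$ in the score's percentile, and let $\bar\mu$ be the outcome rate. Then the area under the ROC curve satisfies

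$$\mathrm{AUC}(\text{best combination})-\mathrm{AUC}(\text{algorithm})\le\frac{\bar\kappa}{\beta\,\bar\mu(1-\bar\mu)}.$$

The left side concerns a prediction that nobody has recorded. The right side is a function of the data.

Our second set of results concerns sharpness. The inequality implies an explicit ceiling at each selection rate, and we construct models that attain it. We then use the human's margin at every score. When these margins are of order $\varepsilon$, the sharp ceiling is an explicit constant times $\varepsilon\log(1/\varepsilon)$, to first order. A fully Bayesian human with a noisy threshold attains it. The human's recorded choices are worth only $O(\varepsilon^2)$.

Our third set of results addresses the restriction that AHRS propose for future study, that risk increases in the human's prediction at each score. It gives no ceiling on its own. It does give one when the designer uses a monotone rule, and we find the sharp bound for that case.

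**Related Literature:** AHRS is the closest paper. We use their model and their device of a four-valued prediction. Feng et al. (2024) also show that varying thresholds can hide skill. Chan, Gentzkow and Yu (2022), Arnold, Dobbie and Hull (2022), and Rambachan (2024) hold the threshold fixed within groups of cases.

A second literature measures the information in a human's *observed* output (Alur et al., 2023; Guo et al., 2025; Shah, Mandal and Azhar, 2026). Alur, Raghavan and Shah (2024) bound the gain from human input below by a squared residual covariance. In insurance, Chiappori and Salanié (2000) test for private information with a residual correlation, and Hendren (2013) obtains nonparametric lower bounds from noisy reports. Our inequality runs in the opposite direction.

Alignment is due to Corvelo Benz and Gomez Rodriguez (2023), who study observed confidence reports. Comparing experts with models of themselves goes back to Goldberg (1970) and appears in Kleinberg et al. (2018). In a linear model, our argument resembles correcting measurement error with an instrument whose direct effect has a known sign (compare Manski and Pepper, 2000; Nevo and Rosen, 2012). The proof of the main result adapts the level-set proof of the Hardy-Littlewood rearrangement inequality.

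## 2 A Monotone Model of Human Decisions

### 2.1 Setting and Observable Data

For each individual, the data record an algorithm's score, a choice $C\in\{0,1\}$, and an adverse outcome $Y\in\{0,1\}$. Let $X$ be the score's percentile, with ties broken at random, so that $X$ is uniform on $[0,1]$. Like AHRS, we take the distribution $P$ of $(X,C,Y)$ as known. It is described by three curves:

$$\pi(x):=P(C=1\mid X=x),\qquad \mu(x):=P(Y=1\mid X=x),\qquad \kappa(x):=-\mathrm{Cov}(C,Y\mid X=x).$$

Write $\bar\mu:=\int_0^1\mu\in(0,1)$. The decision maker's clone selects with probability $\pi(X)$, independently of everything else. Their *margin* over the clone is

$$\bar\kappa:=\int_0^1\kappa=\int_0^1\pi\mu-E[CY].$$

**Example: pretrial release** Here $C=1$ is release and $Y=1$ is misconduct. The clone releases as many defendants as the judge at every risk score. The margin is the misconduct, per defendant, that the judge avoids relative to the clone. ▲

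### 2.2 The Behavioral Model

**Definition 1.** A *model* is a distribution $Q$ of $(X,Y,H,T,C)$, with a prediction $H\in[0,1]$ and a threshold $T\in(0,1]$, such that

i. $C=\mathbf 1\{H\le T\}$;

ii. $T\perp\!\!\!\perp(X,Y)\mid H$;

iii. $\rho(h):=Q(C=1\mid H=h)$ is nonincreasing.

The model is *consistent* if $(X,C,Y)\sim P$, and *calibrated* if $Q(Y=1\mid H)=H$.

The threshold models of AHRS with monotone choice behavior are calibrated models in this sense. Our upper bounds do not need calibration, so they cover those models. If $H$ takes finitely many values in $(0,1)$, any nonincreasing $\rho$ is generated by a threshold independent of $(X,Y,H)$. In such constructions we specify only $\rho$.

Let $R:=Q(Y=1\mid X,H)$ be the risk given both predictions, and write $R=g(X,H)$ for a function $g:[0,1]^2\to[0,1]$.

**Assumption 1** (Monotone Risk)**.** $g(x,h)$ is nondecreasing in $h$.

**Assumption 2** (Alignment)**.** $g(x,h)$ is nondecreasing in both $x$ and $h$.

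Assumption 1 is the restriction suggested in Section 7 of AHRS. It implies $\kappa(x)\ge0$.

Alignment holds for a Bayesian who sees everything the algorithm sees, since then $R=H$. It holds when the two predictions are independent given the outcome and each has an increasing likelihood ratio. It also holds in any logit or probit model with nonnegative weights on the two predictions. It fails if the human overweights the algorithm's inputs so heavily that the best combination puts a negative weight on the algorithm.

### 2.3 The Gain from Human Input

Let $R^*$ be the quantile function of $R$. A designer who observes $(X,H)$ and selects a share $r$ of individuals does best by selecting those with the lowest risk. The share who are selected and have the outcome is then $\Psi(r)$, compared with $\Psi_X(r)$ under the algorithm's rule $\mathbf 1\{X\le r\}$, where

$$\Psi(r):=\int_0^rR^*,\qquad \Psi_X(r):=\int_0^r\mu.$$

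The *gain from human input* is $G(r):=\Psi_X(r)-\Psi(r)$. It is Lipschitz and nonnegative, and it vanishes at zero and one. Since $T$ carries no further information about $Y$, no way of eliciting $(H,T)$ can gain more.

Monotone risk alone does not control this gain.

**Proposition 2.1.** *For every $\delta\in(0,1/2)$, there is a calibrated model satisfying Assumption 1 in which $(X,H)$ reveals $Y$, and yet $\mu(x)=x$, $\pi$ is strictly decreasing, $|\pi(x)-(1-x)|\le\delta$, and $0\le\kappa(x)\le\delta/2$.*

These data are arbitrarily close to those of a decision maker who knows only the algorithm's score. In the construction, the outcome is encoded in the sign of a tiny difference $H-X$. Given $H$, a higher score then signals lower risk, which alignment excludes.

## 3 A Ceiling on the Value of Human Input

When $\pi$ is nonincreasing, let $\nu:=-d\pi$ be the measure on $(0,1)$ that records its decline. The following is our main result.

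**Proposition 3.1.** *Every consistent model satisfying alignment has*

$$E[CY]\le\int_0^1\pi(x)R^*(x)\,dx.\tag{1}$$

*If $\pi$ is nonincreasing, this is equivalent to*

$$\int G\,d\nu\le\bar\kappa.\tag{2}$$

To see why, compare the algorithm with the best combination at a common selection rate. The combination drops some individuals with low scores and replaces them with individuals with higher scores. Under alignment, it does so only if the human regards every replacement as safer than everyone dropped. Each swap therefore moves toward the human's own choices, however noisy those are. Summing over all risk levels shows that whatever the swaps achieve must appear in the human's margin over the clone.

**Corollary 3.1.** *Consider any consistent model satisfying alignment.*

*i. If $\pi(x)-\pi(x')\ge\beta(x'-x)$ for all $x<x'$ and some $\beta>0$, then*

$$\mathrm{AUC}(R)-\mathrm{AUC}(X)\le\frac{\bar\kappa}{\beta\,\bar\mu(1-\bar\mu)}.$$

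*ii. If $\pi$ is strictly decreasing, then $H\perp\!\!\!\perp Y\mid X$ if and only if $\bar\kappa=0$.*

Part (ii) makes the test of AHRS work in both directions. Part (i) is the version that matters in practice, because a margin is never known to be exactly zero. Some slope is needed: if choices are independent of everything, the prediction can nearly reveal the outcome without leaving any trace.

**Remark 3.1.** The bound degrades gradually when its assumptions fail.

i. If $E|R-\tilde g(X,H)|\le\delta$ for some $\tilde g:[0,1]^2\to[0,1]$ that is nondecreasing in both arguments, then (2) holds with $\bar\kappa+\delta$ in place of $\bar\kappa$.

ii. Suppose preferences depend directly on the score, so that $E[C\mid X,H,Y]=\rho(X,H)$. If $\rho(x,h)+\gamma x$ is nonincreasing in $h$ and nondecreasing in $x$ for some $\gamma<\beta$, then Corollary 3.1(i) holds with $\beta-\gamma$ in place of $\beta$.

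**Remark 3.2.** Inequality (1) is the moment inequality $E[C(R^*(X)-Y)]\ge0$. Testing a candidate frontier therefore needs no binning or smoothing, and no outcomes for unselected individuals. Those outcomes enter only through the algorithm's benchmark $\Psi_X$. The proof also allows $C$ to be any bounded action whose conditional mean is nonincreasing in $H$, such as a noisy report of the probability of a good outcome.

## 4 Sharp Bounds at a Fixed Selection Rate

Throughout this section, $\pi$ and $\mu$ are continuous with values in $(0,1)$, $\pi$ is nonincreasing, and $\mu$ is nondecreasing. We call the curves *regular* if they are twice continuously differentiable with $\pi'<0<\mu'$ on $[0,1]$. Fix a selection rate $r\in(0,1)$.

### 4.1 Bounding the Gain with the Overall Margin

Perfect prediction gains $b_{\max}:=\min\{\int_0^r\mu,\ \int_r^1(1-\mu)\}$. For a candidate gain $b\in(0,b_{\max}]$, define $\ell\in[0,\mu(r))$ and $u\in(\mu(r),1]$ by

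$$\int_0^r(\mu-\ell)_+=b=\int_r^1(u-\mu)_+.$$

Set $A_r(0):=0$ and

$$A_r(b):=\int_0^r\big(\pi-\pi(r)\big)(\mu-\ell)_++\int_r^1\big(\pi(r)-\pi\big)(u-\mu)_+.$$

This function is continuous and nondecreasing. It measures the margin that a gain of $b$ requires. The *ceiling* is

$$\overline G(r):=\max\{b\in[0,b_{\max}]:A_r(b)\le\bar\kappa\}.$$

**Proposition 4.1.** *Every consistent model satisfying alignment has $G(r)\le\overline G(r)$. Suppose further that $0<\overline G(r)<b_{\max}$ and that either*

*i. $(1-\pi)/\mu$ is nonincreasing and $\pi/(1-\mu)$ is nondecreasing; or*

*ii. the curves are regular and $\bar\kappa$ is sufficiently small.*

*Then some aligned model with the same $\pi$, $\mu$, and $\bar\kappa$ has $G(r)=\overline G(r)$ and satisfies (2) with equality. In case (ii), the model can be taken to be calibrated, and as $\bar\kappa\to0$,*

$$\overline G(r)\sim\tfrac12\,\mu'(r)^{1/3}\left(\frac{3\bar\kappa}{|\pi'(r)|}\right)^{2/3}.$$

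In these cases, the ceiling is sharp given the three pairwise distributions of score, choice, and outcome. Condition (i) says that choices respond no more than proportionally to risk. Taking $\pi$ linear shows that the constant in the AUC bound cannot be improved, even among calibrated models.

The ceiling also bears on the other two questions of AHRS. The human's prediction alone can beat the algorithm by at most $\overline G(r)$. Under a fixed threshold, the value of AI assistance at the human's own rate $r$ equals $E[CY]-\Psi_X(r)+G(r)$, so it is known to within $\overline G(r)$.

**Example: a hypothetical judge** Let misconduct rise linearly from 10 to 70 percent across percentiles, and let release fall linearly from 95 to 55 percent. At each score, let detained defendants be one percentage point riskier than released defendants. Then $\bar\kappa\approx0.00174$. The algorithm's AUC is 0.708, and no use of the judge's prediction can raise it above 0.727. At a release rate of one half, the ceiling is about 2.3 percentage points, against 12.5 for perfect prediction. ▲

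### 4.2 Bounding the Gain with the Full Distribution

The model attaining $\overline G(r)$ concentrates the human's margin near the percentile $r$. The full distribution shows where the margin actually lies, and can tighten the bound. We determine by how much when the margin is small, which is the relevant case for automation.

**Proposition 4.2.** *Let $\pi$ and $\mu$ be regular, let $k:[0,1]\to(0,\infty)$ be continuous, and let $\kappa(x)=\varepsilon k(x)$. As $\varepsilon\to0$, the supremum of $G(r)$ over consistent models satisfying alignment is*

$$\big(1+o(1)\big)\,\frac{k(r)}{4|\pi'(r)|}\,\varepsilon\log\frac1\varepsilon.$$

*The same holds for the supremum over consistent models with $R=H$ and an independent threshold, which are calibrated. The gain from observing only $(X,C)$ is $O(\varepsilon^2)$.*

To first order, the sharp bound depends only on the margin and the slope of the selection rate at the designer's cutoff. No aligned human can be worth more than the best Bayesian who fits the same data. The bound vanishes almost linearly with the margin. It nevertheless exceeds the value of the recorded choice by an unbounded factor, so adding past decisions to the algorithm as a feature can greatly understate what the human could contribute.

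## 5 The Value of Monotone Rules without Alignment

Choices alone cannot confirm alignment. A designer who doubts it may still be unwilling to use a rule under which a higher risk score turns detention into release. Call a rule $d(x,h)\in\{0,1\}$ *monotone* if it is nonincreasing in both arguments. Its payoff at a cost threshold $t\in(0,1)$ is $E[(t-Y)\,d(X,H)]$.

Let $\alpha_y(x):=P(C=1\mid X=x,Y=y)$, so that $\kappa(x)\ge0$ means $\alpha_1(x)\le\alpha_0(x)$. For $c\in[0,1]$, let $N:=E[(t-Y)(C-c)\mid X=x]$. Suppressing the argument $x$, define

$$v_t(x,c):=\begin{cases}\max\left\{\dfrac{N}{\alpha_0-c},\ \dfrac{N}{1-c}\right\},&c<\alpha_1,\\[2ex] t(1-\mu),&\alpha_1\le c\le\alpha_0,\\[1ex] t-\mu+\max\left\{\dfrac{N}{c-\alpha_1},\ \dfrac Nc\right\},&c>\alpha_0.\end{cases}$$

**Proposition 5.1.** *Suppose $\pi$ is nonincreasing, $0<\mu(x)<1$, and $\kappa(x)\ge0$. The supremum of the payoff over monotone rules and consistent models satisfying Assumption 1 is*

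$$\sup_{c\in[0,1]}\int_0^1v_t(x,c)\,dx.$$

*If $\pi$ falls with slope at least $\beta$ and $\kappa(x)\le\varepsilon$ for some $\varepsilon\in(0,\beta]$, this exceeds the algorithm's value $\int_0^1(t-\mu)_+$ by at most $(2\varepsilon/\beta)\big(1+\log(\beta/\varepsilon)\big)$.*

This bound is exact, uses the full distribution, and needs no smoothness. Under the restriction that AHRS propose, a small margin therefore leaves two possibilities. Either the human has little to add, or extracting their knowledge requires a rule that is not monotone.

## 6 Conclusion

The data used to compare humans with algorithms can bound the value of human input from above as well as from below. The bound combines the human's margin over their clone with the response of their choices to the algorithm's score.

The analysis has limits. The ceiling is weak when choices barely track the score, which may be true of many judges in the AHRS sample; we have not taken it to their data. Under alignment, we have found the sharp bound from the full distribution only to first order. The models attaining Proposition 4.1(i) and Proposition 5.1 need not be calibrated, so calibration could tighten those bounds. Finally, all the bounds concern the prediction that drives the human's choices, and say nothing about knowledge that never enters it.

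## A Proofs of the Main Results

Write $E_x$ and $\mathrm{Cov}_x$ for moments given $X=x$. Definition 1 gives $E[C\mid X,H,Y]=\rho(H)$. A model with uniform $X$ is therefore consistent exactly when, for almost every $x$,

$$E_x[\rho(H)]=\pi(x),\qquad E_x[R]=\mu(x),\qquad \mathrm{Cov}_x(\rho(H),R)=-\kappa(x).$$

We use Chebyshev's association inequality: a nonincreasing and a nondecreasing function of one random variable have nonpositive covariance.

By *reflection* we mean replacing $(X,H,Y,C)$ with $(1-X,1-H,1-Y,1-C)$. This preserves the identity for $E[C\mid X,H,Y]$ and the monotonicity of $\rho$ and $g$, which are the only features of the model that the upper bounds use.

### A.1 Proof for Section 2

**Proof of Proposition 2.1.** Let $Y$ be Bernoulli with mean $X$, and let $T$ be uniform and independent of $(X,Y)$. Set $H=H_Y(X)$, where

$$H_1(x)=\min\Big\{1,\frac{x}{1-\delta}\Big\},\qquad H_0(x)=\max\Big\{0,\frac{x-\delta}{1-\delta}\Big\}.$$

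For $0<x<1$, we have $x-\delta\le H_0(x)<x<H_1(x)\le x+\delta$. Hence $Y=\mathbf 1\{H>X\}$ almost surely, and Assumption 1 holds.

At $h\in(0,1)$, the joint density of $(H,Y)$ is $(1-\delta)^2h$ for $Y=1$ and $(1-\delta)^2(1-h)$ for $Y=0$. On $\{H\in\{0,1\}\}$, we have $Y=H$. The model is therefore calibrated.

Finally, $\rho(h)=1-h$. Thus $\pi(x)=1-xH_1(x)-(1-x)H_0(x)$, which is strictly decreasing and within $\delta$ of $1-x$. Also $\kappa(x)=x(1-x)(H_1(x)-H_0(x))\le\delta/2$. □

### A.2 Proofs for Section 3

**Proof of Proposition 3.1.** Let $F$ be the distribution function of $R$. For $s\in[0,1]$, define

$$S=\{(x,h):g(x,h)>s\},\qquad B=\{(x,h):x>F(s)\}.$$

Both sets have probability $1-F(s)$, so $S\setminus B$ and $B\setminus S$ have equal probability.

Take $(x,h)\in S\setminus B$ and $(x',h')\in B\setminus S$. Then $x<x'$ and $g(x,h)>g(x',h')$. Alignment forces $h>h'$, and so $\rho(h)\le\rho(h')$. Since this holds for every such pair,

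$$E[\rho(H)\mathbf 1\{R>s\}]\le E[\rho(H)\mathbf 1\{X>F(s)\}]=\int_{F(s)}^1\pi.$$

Integrate over $s\in[0,1]$. The left side becomes $E[\rho(H)R]=E[CY]$. The right side becomes $\int\pi R^*$, because $F(s)<x$ exactly when $s<R^*(x)$. This proves (1).

Since $G'=\mu-R^*$ almost everywhere, (1) says that $\int\pi G'\le\bar\kappa$. Integration by parts with $G(0)=G(1)=0$ gives $\int\pi G'=\int G\,d\nu$. □

**Proof of Corollary 3.1.** (i) Let $V$ be the percentile of any score, with ties broken at random, and let $(V',Y')$ be an independent copy of $(V,Y)$. Splitting on $Y'$ gives

$$\int_0^1E[Y\mathbf 1\{V\le r\}]\,dr=Q(Y=1,V'>V)=\frac{\bar\mu^2}2+\bar\mu(1-\bar\mu)\big(1-\mathrm{AUC}(V)\big).$$

Applying this to $X$ and to $R$ shows that the gain in AUC is $\int_0^1G\big/\big(\bar\mu(1-\bar\mu)\big)$. Since $G\ge0$ and $\nu$ dominates $\beta$ times Lebesgue measure, (2) gives $\beta\int_0^1G\le\bar\kappa$.

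(ii) If $\bar\kappa=0$, then $G\equiv0$, because $G$ is continuous and nonnegative and $\nu$ charges every interval. Hence $R^*=\mu$ almost everywhere, and

$$E[(R-\mu(X))^2]=E[R^2]-E[\mu(X)^2]=0.$$

Conversely, $R=\mu(X)$ implies $\bar\kappa=0$. □

**Proof of Remark 3.1.** (i) Let $\tilde R=\tilde g(X,H)$ have distribution function $\tilde F$. The level-set argument gives $E[\rho(H)\tilde R]\le\int\pi\tilde R^*$. Moreover, $E[\rho(H)(R-\tilde R)]\le E(R-\tilde R)_+$, and

$$\int\pi(\tilde R^*-R^*)\le\int_0^1(F-\tilde F)_+\le\int_0^1Q(R\le s<\tilde R)\,ds=E(\tilde R-R)_+.$$

Adding the three inequalities gives (1) with $\delta$ added on the right.

(ii) Replace $C$ by $C+\gamma X$. Its conditional mean is still weakly lower on $S\setminus B$ than on $B\setminus S$, so the proof of Proposition 3.1 applies. The margin is unchanged, and $\pi(x)$ becomes $\pi(x)+\gamma x$. □

### A.3 Proofs for Section 4

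**Proof of Proposition 4.1.**

*Upper bound.* Let $b=G(r)>0$. Define $G_b(x)=\int_0^x(\mu-\ell)_+$ for $x\le r$, and $G_b(x)=\int_x^1(u-\mu)_+$ for $x\ge r$. Let $[x_L,x_U]=\{x:\ell\le\mu(x)\le u\}$.

The function $\Psi_X-G_b$ equals $\Psi_X$ outside $(x_L,x_U)$, equals $\Psi$ at $r$, and is affine on $[x_L,r]$ and on $[r,x_U]$. Since $\Psi$ is convex and $\Psi\le\Psi_X$, it follows that $G\ge G_b$. Therefore

$$A_r(b)=\int_0^1\big(\pi-\pi(r)\big)G_b'=\int G_b\,d\nu\le\int G\,d\nu\le\bar\kappa.\tag{A1}$$

*Construction.* Now let $b=\overline G(r)\in(0,b_{\max})$, so that $A_r(b)=\bar\kappa$. Set $c=\pi(r)$ and

$$q=\min\Big\{1,\frac{(\mu-\ell)_+}{u-\ell}\Big\},\qquad w_1=\frac{(\pi-c)_+}{1-c},\qquad w_4=\frac{(c-\pi)_+}{c}.$$

Given $X=x$, let $H$ take four values $h_1<h_2<h_3<h_4$ in $(0,1)$ as follows.

| | $h_1$ | $h_2$ | $h_3$ | $h_4$ |
|---|---|---|---|---|
| Probability | $w_1$ | $1-q-w_1$ | $q-w_4$ | $w_4$ |
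| $\rho$ | $1$ | $c$ | $c$ | $0$ |
| $g$ | $\min\{\mu,\ell\}$ | $\min\{\mu,\ell\}$ | $\max\{\mu,u\}$ | $\max\{\mu,u\}$ |

We check below that the probabilities are nonnegative. The model is aligned and reproduces $\pi$ and $\mu$. Its margin at $x$ is

$$(\pi-c)\mu-E_x[(\rho(H)-c)R]=(\pi-c)_+(\mu-\ell)_++(c-\pi)_+(u-\mu)_+,$$

which integrates to $A_r(b)=\bar\kappa$.

We have $\int_0^rq=\int_r^1(1-q)=b/(u-\ell)$. Hence the rule that selects $h_1$ and $h_2$ has rate $r$. Wherever $q>0$ or $x>r$, we have $\min\{\mu,\ell\}=\ell$, so the share selected with $Y=1$ is

$$\int_0^1(1-q)\min\{\mu,\ell\}=\int_0^r\min\{\mu,\ell\}=\Psi_X(r)-b.$$

Thus $G(r)\ge b$. The upper bound gives $G(r)=b$, and (A1) then holds with equality throughout.

*Nonnegativity.* We need $q\le1-w_1$ on $[0,r]$ and $q\ge w_4$ on $[r,1]$. In case (i), for $x\le r$ and $x\ge r$ respectively,

$$q\le\frac{\mu}{u}\le\frac{\mu}{\mu(r)}\le\frac{1-\pi}{1-c}=1-w_1,\qquad 1-q\le\frac{1-\mu}{1-\ell}\le\frac{1-\mu}{1-\mu(r)}\le\frac\pi c=1-w_4.$$

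In case (ii), $b\to0$ as $\bar\kappa\to0$. Both $r-x_L$ and $x_U-r$ are then asymptotic to $z:=\sqrt{2b/\mu'(r)}$, so $q(r)\to1/2$. The function $q$ is nondecreasing, and $w_1,w_4\to0$ uniformly on $[x_L,x_U]$. The inequalities therefore hold on this interval for small $b$. To its left $q=0$, and to its right $q=1$, so they hold there too.

*Calibration and asymptotics in case (ii).* Let $m_i=Q(Y=1\mid H=h_i)$. Then $m_2\le\ell<u\le m_3$. As $b\to0$, the values $m_1$ and $m_2$ converge to the averages of $\mu$ on $[0,r]$ with weights $w_1$ and $1-w_1$. The first average is strictly smaller, because $w_1$ strictly decreases and $\mu$ strictly increases there. Hence $m_1<m_2$ for small $b$, and likewise $m_3<m_4$. Relabeling $h_i=m_i$ calibrates the model.

Finally,

$$\bar\kappa=A_r(b)\sim2|\pi'(r)|\mu'(r)\int_0^zs(z-s)\,ds=\tfrac13|\pi'(r)|\mu'(r)z^3.$$

Solving for $b$ gives the stated expression. □

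**Proof of Proposition 4.2.** Put

$$t=\mu(r),\qquad \theta=\pi\circ\mu^{-1},\qquad \sigma=\min|\theta'|>0,\qquad a=\sqrt\varepsilon\,\big(\log(1/\varepsilon)\big)^{1/4}.$$

Then $\sqrt\varepsilon=o(a)$, $a^2=o(\varepsilon\log(1/\varepsilon))$, and $\log(1/a)\sim\frac12\log(1/\varepsilon)$. All error terms below are uniform in $x$ and in the model.

*Reduction.* Any rule $d$ with rate $r$ has $E[dY]=tr-E[d(t-R)]\ge tr-E(t-R)_+$. Also $\Psi_X(r)=tr-\int(t-\mu)_+$. Hence

$$G(r)\le\int_0^rE_x(R-t)_+\,dx+\int_r^1E_x(t-R)_+\,dx.\tag{A2}$$

The same inequality bounds the gain from $(X,C)$, with $R$ replaced by $E[Y\mid X,C]=\mu(X)+O(\varepsilon)$. The integrands are then $O(\varepsilon)$ and vanish unless $|x-r|=O(\varepsilon)$. This proves the last claim of the proposition.

*Upper bound, step 1: high risk forces a low choice probability.* For every $h$, the product $(\rho(H)-\rho(h))(g(x',H)-g(x',h))$ is nonpositive. Taking its expectation given $X=x'$ yields, for almost every $x'$ and all $h$,

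$$\big(\rho(h)-\pi(x')\big)\big(g(x',h)-\mu(x')\big)\le\varepsilon k(x').$$

This is the inequality behind the Fitzpatrick (1988) function of a monotone graph.

Suppose $x\le r$ and $g(x,h)>\mu(x)+\sqrt\varepsilon$. For $x'\ge x$ with $\mu(x')<g(x,h)-\sqrt\varepsilon$, alignment gives $g(x',h)-\mu(x')>\sqrt\varepsilon$. Hence $\rho(h)\le\pi(x')+\sqrt\varepsilon\max k$ for almost every such $x'$. Let $x'$ increase to its supremum, and write $\bar\theta(s)=\theta(\min\{s,\mu(1)\})$. Since $\bar\theta$ is Lipschitz, there is a constant $K$ with

$$\rho(h)\le\bar\theta(g(x,h))+K\sqrt\varepsilon.\tag{A3}$$

*Upper bound, step 2: a tail bound at each score.* For $x\le r$, let $s=\mu(x)+\max\{1,K/\sigma\}\sqrt\varepsilon$. For small $\varepsilon$, this is bounded away from $\mu(1)$, and $\pi(x)-K\sqrt\varepsilon\ge\bar\theta(s)$. Write $R=\min\{R,s\}+(R-s)_+$. Chebyshev's inequality for the first term and (A3) for the second give

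$$\varepsilon k(x)\ge E_x\big[(\pi(x)-\rho(H))(R-s)_+\big]\ge E_x\big[(\bar\theta(s)-\bar\theta(R))(R-s)_+\big].\tag{A4}$$

For $R\ge s$, we have $\bar\theta(s)-\bar\theta(R)\ge\sigma(\mu(1)-s)(R-s)$. Thus $E_x[(R-s)_+^2]=O(\varepsilon)$.

*Upper bound, step 3: integration.* Fix a small $\eta>0$, and let $\sigma_\eta$ be the minimum of $|\theta'|$ on $[t-\eta,t+\eta]$. Split the first integral in (A2) into three ranges.

- If $r-a\le x\le r$, then $E_x(R-t)_+\le(s-t)_++E_x(R-s)_+=O(\sqrt\varepsilon)$. This range contributes $o(a^2)$.

- If $t-\mu(x)>\eta/4$, then the inequality $(R-s)_+^2\ge4(t-s)(R-t)_+$ gives $E_x(R-t)_+=O(\varepsilon/\eta)$.

- In the remaining range, $t-s=(1+o(1))(t-\mu(x))$ and $0<t-s\le\eta/4$. For $R>t$,
$$(\bar\theta(s)-\bar\theta(R))(R-s)\ge\sigma_\eta\min\{R-s,\eta\}(R-s)\ge4\sigma_\eta(t-s)(R-t).$$
By (A4), $E_x(R-t)_+\le\varepsilon k(x)/(4\sigma_\eta(t-s))$.

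The first integral is therefore at most

$$(1+o(1))\,\frac{\varepsilon k(r)}{4\sigma_\eta\mu'(r)}\log\frac1a.$$

Reflection gives the same bound for the second integral. Since $\sigma_\eta\mu'(r)\to|\pi'(r)|$ as $\eta\to0$, the upper bound follows.

*Lower bound, step 1: the choice probabilities.* Extend $\theta$ to a twice continuously differentiable function on a compact interval $I\subset(0,1)$ whose interior contains $[\mu(0),\mu(1)]$. After reducing $\sigma$ if necessary, we may assume that $\theta$ has values in $(0,1)$ and $\theta'\le-\sigma$ on $I$. Let $\omega=\varepsilon^{3/4}$. At the grid points $n\omega\in I$, set

$$\rho(n\omega)=\theta(n\omega)+(-1)^n\sigma\omega/4.$$

This function is decreasing and, for small $\varepsilon$, has values in $(0,1)$. The alternating term will let us match $\pi$ exactly.

*Lower bound, step 2: matching the data.* Fix a small $\eta>0$ and let $\mathcal B=\{x:a\le|x-r|\le\eta\}$. Put $j=2(t-\mu(x))$ on $\mathcal B$ and $j=a$ elsewhere. For $0\le v\le2\varepsilon\max k/\sigma$, define

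$$Z=\begin{cases}\mu(x)+j&\text{with probability }v/(j^2+v),\\ \mu(x)-v/j&\text{otherwise.}\end{cases}$$

Then $Z$ has mean $\mu(x)$ and variance $v$. For small $\eta$ and $\varepsilon$, it stays a fixed distance inside $I$.

With probability $p$, obtain $H$ by rounding $Z$ randomly and without bias to a neighboring even grid point. Otherwise, round in the same way to a neighboring odd grid point. Then $E[H\mid Z]=Z$ and $|H-Z|\le2\omega$. Taylor's theorem gives

$$E_x[\rho(H)]=\pi(x)+(2p-1)\sigma\omega/4+O(\varepsilon).$$

The left side is affine in $p$ and continuous in $v$, and $\varepsilon=o(\omega)$. So there is a unique $p\in[0,1]$, continuous in $v$, for which it equals $\pi(x)$. Use this $p$.

Both $H-Z$ and $\rho(H)-\theta(Z)$ are $O(\omega)$. The Cauchy-Schwarz inequality and the mean value theorem give

$$-\mathrm{Cov}_x(H,\rho(H))=|\theta'(\xi)|\,v+O(\omega\sqrt\varepsilon)$$

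for some $\xi$ between the two values of $Z$. The left side is continuous in $v$. It lies below $\varepsilon k(x)$ at $v=0$ and above it at the largest allowed $v$. Choose the smallest $v$ at which it equals $\varepsilon k(x)$. This choice is measurable in $x$, and $v=(1+o(1))\,\varepsilon k(x)/|\theta'(\xi)|$.

Given $(X,H)$, let $Y$ be Bernoulli with mean $H$. The resulting model is consistent and has $R=H$, so it is aligned and calibrated. Its threshold can be taken to be independent.

*Lower bound, step 3: the rule.* On $\mathcal B$, select when $H\le t$. Since $\omega=o(a)$, this differs from the algorithm's rule exactly when $Z=\mu(x)+j$. That event has total probability $O(\varepsilon/a)=o(a)$ on $\mathcal B$. Off $\mathcal B$, select when $X\le r+\Delta$, where $\Delta\in(-a,a)$ is chosen to make the overall rate $r$.

For this rule $d$,

$$G(r)\ge E\big[(t-Y)(d-\mathbf 1\{X\le r\})\big]=\int_{\mathcal B}\frac{v}{j^2+v}\cdot\frac{|j|}2\,dx-O(a^2).$$

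On $\mathcal B$, we have $v=o(j^2)$ and $|\xi-t|=O(|x-r|)$. The integral is therefore

$$(1+o(1))\int_{\mathcal B}\frac{\varepsilon k(x)\,dx}{4|\theta'(\xi)|\,|t-\mu(x)|}=(1+o(1))\,\frac{\varepsilon k(r)}{4|\pi'(r)|}\cdot2\log\frac1a,$$

which matches the upper bound. □

### A.4 Proof for Section 5

**Proof of Proposition 5.1.**

*A common cutoff.* Fix a model and a monotone rule $d$. Define

$$U(x)=\sup\{\rho(h):d(x,h)=0\},\qquad L(x)=\inf\{\rho(h):d(x,h)=1\},$$

with $\sup\varnothing=0$ and $\inf\varnothing=1$. If $x\le x'$, $d(x,h)=0$, and $d(x',h')=1$, then $h>h'$. Hence $U(x)\le L(x')$ whenever $x\le x'$.

Let $c=\sup_x\min\{\pi(x),U(x)\}$. If $\pi(x)>c$, then $U(x)\le c$. If $\pi(x')<c$, take any $c'\in(\pi(x'),c)$ and an $x$ with $\min\{\pi(x),U(x)\}>c'$. Then $x<x'$, so $L(x')>c'$. Hence $L(x')\ge c$.

*Upper bound.* Suppose $\pi(x)>c$. Those whom $d$ does not select have $\rho(H)\le c$, so $d$ selects with positive probability. Let $m$ be the outcome rate among those it selects at $x$. Then

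$$E_x[(C-c)(Y-m)]=E_x[(\rho(H)-c)(R-m)]\le0.\tag{A5}$$

Indeed, the contribution of the selected is nonpositive by Chebyshev's inequality. For the others, $\rho(H)\le c$ and $R\ge m$.

Now suppose $c<\alpha_1$, which implies $\pi(x)>c$. Let $s_y=Q(d=1\mid X=x,Y=y)$. Since $m$ and $1-m$ are proportional to $\mu s_1$ and $(1-\mu)s_0$, inequality (A5) becomes

$$s_0(\alpha_1-c)\le s_1(\alpha_0-c).$$

Also $\alpha_0-c=E[\rho(H)-c\mid X=x,Y=0]\le(1-c)s_0$. The payoff at $x$ thus satisfies

$$t(1-\mu)s_0-(1-t)\mu s_1\le\frac{s_0N}{\alpha_0-c},\qquad\text{where}\quad\frac{\alpha_0-c}{1-c}\le s_0\le1.$$

The right side is linear in $s_0$, so it is at most $v_t(x,c)$.

The case $c>\alpha_0$ follows by reflection, with $(d,t,c)$ replaced by $(1-d,1-t,1-c)$. When $\alpha_1\le c\le\alpha_0$, the bound $t(1-\mu)$ is the value of perfect prediction.

*Attainment.* Fix $c$. Let $H$ take four increasing values with choice probabilities $(1,c,c,0)$, and let $d$ select the first two.

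If $c<\alpha_1$, choose $D\in\{\alpha_0-c,\,1-c\}$ to maximize $N/D$. Set $s_y=(\alpha_y-c)/D$ and $e_y=(\alpha_y-c)/(1-c)$. Given $X=x$ and $Y=y$, assign the four values the probabilities

$$(e_y,\ s_y-e_y,\ 1-s_y,\ 0).$$

These are nonnegative, reproduce $\alpha_y$, and yield the payoff $N/D$. The likelihood ratio of $Y=1$ to $Y=0$ is $(\alpha_1-c)/(\alpha_0-c)\le1$ at the first two values and at least one at the third, wherever these have positive probability. Assumption 1 therefore holds at $x$.

If $c>\alpha_0$, use the reflected construction. If $\alpha_1\le c\le\alpha_0$, place those with $Y=0$ on the first two values and those with $Y=1$ on the last two, in proportions that reproduce $\alpha_0$ and $\alpha_1$. The resulting model is consistent and attains $\int v_t(x,c)\,dx$.

*The explicit bound.* When $\pi(x)>c$, inequality (A5) reads $(\pi-c)(\mu-m)\le\kappa$. The payoff at $x$ is therefore at most

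$$(t-m)_+\le(t-\mu)_++\frac{\kappa}{|\pi-c|}.$$

Reflection gives the same final bound when $\pi(x)<c$. The slope condition implies $|\pi(x)-c|\ge\beta|x-x_c|$ for some $x_c\in[0,1]$. The total gain is then at most

$$\int_0^1\min\Big\{1,\frac{\varepsilon}{\beta|x-x_c|}\Big\}\,dx\le\frac{2\varepsilon}{\beta}\Big(1+\log\frac\beta\varepsilon\Big).\qquad\square$$
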